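\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[breaklinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title[Binary linear codes of $b$-symbol distance $3b+2$]{Binary Linear Codes of Distance $3b+2$ in $b$-symbol Read Channels: The Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $b$-symbol read channel returns overlapping windows of $b\geq 2$ consecutive symbols. Let $A_b(n,d,q)$ be the largest size of a $q$-ary code of length $n$ and $b$-symbol distance at least $d$, and let $L_b(n,d,q)$ be its analogue for linear codes. Fix $q$, $b$ and $d$, and let $n\to\infty$. For even $d$ with $2b+2\leq d\leq 4b$, the Johnson bound of Verma, Patanker and Singh has order $q^n/n$. In this paper, we study how far it can be improved. Our main result is that, for every $b\geq2$,
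\[
L_b(n,3b+2,2)=\frac{2^n}{n^{\theta+o(1)}},\qquad \theta=\frac{1}{\log_2 3-2/3}=1.0889\ldots.
\]
In particular, the optimal redundancy of binary linear symbol-pair codes of distance $8$ is $(\theta+o(1))\log_2 n$. The codes are obtained by chaining random tricolored sum-free sets along a Gray code. Furthermore, we construct nonlinear codes showing that $A_b(n,d,q)=q^n/n^{1+o(1)}$ for all $q$ and $2b+1\leq d\leq 4b$. For $3b+2\leq d\leq 4b$, these codes are larger than every linear code by a power of $n$, over every finite field including $\F_2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A_H(n,d,q)$ be the largest size of a $q$-ary code of length $n$ and Hamming distance at least $d$. When $d$ is fixed and $n$ grows, the first question about this function is the coefficient of $\log_q n$ in the optimal redundancy $n-\log_q A_H(n,d,q)$. For binary codes the answer is classical. The sphere-packing bound and BCH codes both give $\lfloor (d-1)/2\rfloor$, so the coefficient is an integer and linear codes attain it.

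The $b$-symbol distance counts the cyclic windows of length $b$ on which two words differ. It was introduced for high-density storage by Cassuto and Blaum \cite{CB} for $b=2$, and by Yaakobi, Bruck and Siegel \cite{YBS} in general. We write $A_b(n,d,q)$ for the largest size of a code with this distance at least $d$, and $L_b(n,d,q)$ for the largest size of a linear one. Sphere-packing and Gilbert--Varshamov bounds appear in \cite{CB,SF}. Johnson bounds were proved in \cite{EGY,CL} for $b=2$, and Verma, Patanker and Singh \cite[Theorem 4.1]{VPS} extended the even-distance case to all $b$. Kurz \cite{Kurz} determined the optimal linear codes of fixed dimension and sufficiently large distance.

Less is known when the distance is fixed. Elishco, Gabrys and Yaakobi \cite{EGY} gave improved binary constructions for pair distances $6$, $7$ and $10$. For pair distance $8$, the inequality $d_2\geq \lceil 3d_H/2\rceil$ of \cite{YBS}, applied to double-error-correcting BCH codes, gives redundancy $2\log_2(n+1)$. The Johnson bound requires only $\log_2n+O(1)$. To our knowledge, neither coefficient had been improved.

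In this paper, we close this gap both for linear and for unrestricted codes, and the two answers are different. For every fixed $b\geq 2$ we prove that
\begin{equation}\label{main}
L_b(n,3b+2,2)=\frac{2^n}{n^{\theta_2+o(1)}}
\quad\text{and}\quad
A_b(n,3b+2,2)=\frac{2^n}{n^{1+o(1)}},
\end{equation}
where $\theta_2=1/(\log_23-2/3)=1.0889\ldots$. Pair distance $8$ is the case $b=2$. The second estimate extends to every $q$ and to all $2b+1\leq d\leq4b$. In that range, therefore, the Johnson bound of \cite{VPS} cannot be improved by any power of $n$. For binary linear codes of distance $3b+2$, the order $2^n/n$ can be improved by exactly the factor $n^{0.0889\ldots+o(1)}$. Table \ref{tab} lists the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Codes} & \textbf{Distance} & \textbf{Coefficient} & \textbf{Reference}\\
\hline
Linear, $q=2$ & $2b+1\leq d\leq 3b+1$ & $1$ & Corollary \ref{easy}, cf.\ \cite{Fire,EGY}\\
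\hline
Linear, $q=2$ & $d=3b+2$ & $1.0889\ldots$ & \textbf{New}, Theorem \ref{exact}\\
\hline
Linear, any $q$ & $3b+2\leq d\leq 4b$ & in $[\theta_p,3/2]$ & \textbf{New}, Thm.\ \ref{upper}, Cor.\ \ref{easy}\\
\hline
Unrestricted, any $q$ & $3b+2\leq d\leq 4b$ & $1$ & \textbf{New}, Corollary \ref{gap}\\
\hline
\end{tabular}
\medskip
\caption{The coefficient of $\log_qn$ in the optimal redundancy, for fixed $b\geq2$. The constant $\theta_p>1$ depends only on the characteristic $p$ and is defined in \eqref{theta}.}
\label{tab}
\end{table}

Two lines of earlier work are closest to ours. The first concerns tricolored sum-free sets. Blasiak et al.\ \cite{BCC} bounded their size by the method of \cite{CLP,EG}. Matching constructions are due to Kleinberg, Sawin and Speyer \cite{KSS}, following Coppersmith and Winograd \cite{CW} and Fu and Kleinberg \cite{FK}. We use both the bound and the hashing argument from these papers. A sum-free set is a collection of unrelated triples, whereas the columns of a parity-check matrix form one sequence, which must behave well at every position. The new part of the proof is to build such a sequence without loss in the exponent.

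The second is the work of Yekhanin \cite{Yek}, who obtained coefficient $1$ at Hamming distance $4$ over every alphabet and showed that nonlinearity is essential for this over nonbinary fields. Our nonlinear codes, which rest on the convexity idea of Behrend \cite{Beh}, are a $b$-symbol counterpart of that result. In the Hamming setting there is no gap for $q=2$, and finding the linear coefficient for $q\geq3$ amounts to the cap set problem. In \eqref{main} the gap occurs for binary codes and is determined exactly.

The paper is organized as follows. Section \ref{pre} fixes notation and states the known results that we use. Section \ref{supper} gives the upper bound for linear codes. Section \ref{stemp} reduces the construction of linear codes to that of smaller objects, called templates, and Section \ref{sexact} constructs binary templates with the optimal exponent. Section \ref{snon} treats nonlinear codes.

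\section{Preliminaries}\label{pre}

Throughout, $q$ is a power of a prime $p$ and $b\geq 2$. In asymptotic statements about codes, $q$, $b$ and $d$ are fixed and $n\to\infty$. Coordinates are numbered from $0$, the $i$-th unit vector is $\epsilon_i$, and $w_H$ is the Hamming weight. We use the convention $0^0=1$.

\begin{definition}
The \emph{$b$-symbol weight} of a vector $x$ of length $n\geq b$, with entries in $\F_q$ or $\Z$, is
\[
w_b(x)=|\{0\leq i<n:\ (x_i,x_{i+1},\dots,x_{i+b-1})\neq 0\}|,
\]
with indices modulo $n$. The \emph{$b$-symbol distance} is $d_b(x,y)=w_b(x-y)$.
\end{definition}

The weight $w_b$ is subadditive, and $w_H(x)\leq w_b(x)\leq b\,w_H(x)$. A code with $b$-symbol distance $d\geq 2b+1$ thus has Hamming distance at least $3$, so
\begin{equation}\label{sp}
A_b(n,d,q)\leq \frac{q^n}{1+(q-1)n}.
\end{equation}
For $d=2t+2$, the Johnson bound \cite[Theorem 4.1]{VPS} reads
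\begin{equation}\label{johnson}
A_b(n,d,q)\leq \frac{q^n}{B_b(n,t)+S_b(n,t+1)/A_b(n,d,t+1,q)}.
\end{equation}
Here $B_b(n,t)$ and $S_b(n,t)$ count the words of $b$-symbol weight at most $t$ and exactly $t$, and $A_b(n,d,w,q)$ is the largest size of a code of distance at least $d$ and constant $b$-symbol weight $w$.

\begin{remark}
For $2b+2\leq d\leq 4b$, the right side of \eqref{johnson} has order $q^n/n$. Indeed, nonzero windows occur in runs of length at least $b$, and $b\leq t<2b$. Hence $B_b(n,t)=\Theta(n)$ and $S_b(n,t+1)=O(n^2)$. Translates of one block of $t+2-b$ nonzero symbols give $A_b(n,d,t+1,q)\geq\lfloor n/(t+1)\rfloor$.

We make no comparison with the lower bound stated in \cite[Corollary 4.10]{VPS}. For fixed $d$ its right side has order $q^{bn}/n^{d-1}$, which exceeds $q^n$, so it cannot hold in our range.
\end{remark}

List the support of a nonzero vector in increasing order, and cut the list wherever two consecutive entries differ by at least $b$. The pieces are the \emph{bursts} of the vector. A burst with first position $i$ and last position $i+\ell$ has \emph{interval} $\{i,\dots,i+\ell\}$ and \emph{span} $\ell$.

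\begin{lemma}\label{bursts}
Let $e$ be a nonzero vector whose last $b-1$ entries vanish, with bursts of spans $\ell_1,\dots,\ell_\nu$. Then $w_b(e)=\nu b+\ell_1+\dots+\ell_\nu$. In particular, if $w_b(e)<4b$, then $\nu\leq3$, $\ell_1+\dots+\ell_\nu<3b$ and $w_H(e)<4b$.
\end{lemma}

\begin{proof}
Index the windows by their starting points $-b+1,\dots,n-b$. The window starting at $j$ is nonzero exactly when $i-b+1\leq j\leq i$ for some $i$ in the support. A burst of span $\ell$ accounts for $\ell+b$ consecutive values of $j$, and different bursts account for disjoint sets.
\end{proof}

We use the reflected \emph{Gray code}. It lists the points of $\{0,\dots,M-1\}^k$ without repetition, so that consecutive points differ in exactly one coordinate, and there by $1$. It is obtained by traversing the list for $k-1$ alternately forwards and backwards, once for each value of the last coordinate.

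A family of triples $(x_i,y_i,z_i)$ in an abelian group is a \emph{tricolored sum-free set} if $x_i+y_j+z_l=0$ holds exactly when $i=j=l$. In such a family the $x_i$ are distinct, and so are the $y_i$. Put
\begin{equation}\label{theta}
\Gamma_p=\min_{x>0}\frac{1+x+\dots+x^{p-1}}{x^{(p-1)/3}},\qquad \theta_p=\frac{\log p}{\log \Gamma_p}.
\end{equation}
At $x=1$ the function being minimized has value $p$ and positive derivative, so $\theta_p>1$. For $p=2$ the minimum is at $x=1/2$. This gives $\Gamma_2=3\cdot 2^{-2/3}$ and $1/\theta_2=\log_23-2/3$.

\begin{lemma}[{\cite[Theorem 4.14]{BCC}; see also \cite[Theorem 1]{KSS}}]\label{slice}
A tricolored sum-free set in $\F_p^m$ has at most $3\Gamma_p^m=3(p^m)^{1/\theta_p}$ triples.
\end{lemma}

\begin{lemma}[\cite{Beh}]\label{behrend}
There is an absolute constant $c_0$ such that, for every odd prime $P$, some set $\mathcal B\subseteq\F_P$ of size at least $Pe^{-c_0\sqrt{\log P}}$ contains no solution of $a'+a''=2a$ other than $a=a'=a''$.
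\end{lemma}

\section{An upper bound on the size of linear codes}\label{supper}

In this section, we show that a sum-free set appears in every parity-check matrix once the distance reaches $3b+2$.

\begin{theorem}\label{upper}
If $3b+2\leq d\leq n$, then
\[
L_b(n,d,q)\leq q^n\left(\frac{6}{n-1}\right)^{\theta_p}.
\]
\end{theorem}

\begin{proof}
Let $C$ be a linear code of size $q^{n-r}$ and $b$-symbol distance at least $d$. Let $h_0,\dots,h_{n-1}\in\F_q^r$ be the columns of a parity-check matrix. Consider the triples
\[
(h_{2i},\ h_{2i+1},\ -h_{2i}-h_{2i+1}),\qquad 0\leq i<\lfloor n/2\rfloor,
\]
each of which sums to zero. Suppose that $h_{2i}+h_{2j+1}-h_{2l}-h_{2l+1}=0$. Then
\[
e=\epsilon_{2i}+\epsilon_{2j+1}-(\epsilon_{2l}+\epsilon_{2l+1})
\]
lies in $C$, and $w_b(e)\leq b+b+(b+1)<d$. Hence $e=0$, that is, $i=j=l$. The triples thus form a tricolored sum-free set in the additive group of $\F_q^r$. Lemma \ref{slice} gives $(n-1)/2\leq 3(q^r)^{1/\theta_p}$, as required.
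\end{proof}

\begin{example}
Let $q=b=2$, $d=8$, and let $n\geq 8$ be divisible by $4$. Then $B_2(n,3)=2n+1$, $S_2(n,4)=\binom n2$ and $A_2(n,8,4,2)=n/4$. So \eqref{johnson} gives $A_2(n,8,2)\leq 2^n/(4n-1)$. For linear codes, Theorem \ref{upper} gains a factor of order $n^{0.0889\ldots}$. The gain is asymptotic in nature: the new bound overtakes the old one between $n=2^{54}$ and $n=2^{55}$.
\end{example}

\section{Linear codes from templates}\label{stemp}

Throughout this section, $2b+1\leq d\leq4b$ and $k\geq2$. For a nonzero $u\in\F_q^k$, let $\ell(u)$ be the difference between its last and first nonzero positions.

\begin{definition}
A \emph{$(k,d)$-template in $\F_q^m$} is a nonempty finite set $T$ with maps $g_0,\dots,g_{k-1}:T\to\F_q^m$ such that the combinations $G_u=\sum_j u_jg_j$, $u\in\F_q^k$, have the following properties.
\begin{enumerate}
\item[(T1)] $G_u$ is injective for every $u\neq0$.
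\item[(T2)] Let $u,u',u''$ be nonzero, with $u+u'+u''=0$ and $3b+\ell(u)+\ell(u')+\ell(u'')<d$. Then $G_u(s)+G_{u'}(s')+G_{u''}(s'')=0$ implies $s=s'=s''$.
\end{enumerate}
\end{definition}

Every nonempty subset of a template is a template. Each $s\in T$ describes a segment of $k$ consecutive parity-check columns, and nothing is required where two segments meet. To handle these junctions, we run $k$ copies of the template in parallel and stagger them, so that a short burst meets a junction in only a few copies.

\begin{proposition}\label{transfer}
Let $T$ be a $(k,d)$-template in $\F_q^m$, and let $d\leq n\leq |T|^k$. Then
\[
n-\log_q L_b(n,d,q)\leq km+24b^2\log_q(k|T|)+k+5b.
\]
\end{proposition}

\begin{proof}
Using a Gray code, give the positions $0\leq i<n$ distinct \emph{labels}
\[
v(i)=(v_0(i),\dots,v_{k-1}(i))\in T^k
\]
such that $v(i)$ and $v(i+1)$ differ in exactly one coordinate.

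Let $F$ be the smallest extension field of $\F_q$ with $|F|\geq(k|T|)^{6b}$. A Hamming ball of radius $6b$ in $T^k$ has at most $(k|T|)^{6b}$ points. Greedy coloring therefore gives a map $\chi:T^k\to F$ that takes different values at any two distinct points within Hamming distance $6b$.

Write $[i]\in\{0,\dots,k-1\}$ for the residue of $i$ modulo $k$. Let $C$ consist of all $x\in\F_q^n$ whose last $b-1$ entries vanish and which satisfy
\begin{align}
\sum_{i:\,[i]=j}x_i&=0 &&(0\leq j<k),\label{c1}\\
\sum_i x_i\,g_{[i+t]}(v_t(i))&=0 &&(0\leq t<k),\label{c2}\\
\sum_i x_i\,\chi(v(i))^j&=0 &&(0\leq j<4b).\label{c3}
\end{align}
The checks \eqref{c1} are those used in Fire codes \cite{Fire}. The code $C$ is linear, with redundancy at most $(b-1)+k+km+4b[F:\F_q]$. Since $[F:\F_q]\leq 6b\log_q(k|T|)+1$, this is within the stated bound.

Suppose that $e\in C$ is nonzero and $w_b(e)<d$. Let its bursts have intervals $I_1,\dots,I_\nu$ and spans $\ell_1,\dots,\ell_\nu$. By Lemma \ref{bursts}, $\nu\leq3$, and fewer than $3b$ pairs $(i,i+1)$ lie inside these intervals. Call $t\in\{0,\dots,k-1\}$ \emph{unstable} if, for one of these pairs,
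\[
v_t(i)\neq v_t(i+1)\qquad\text{or}\qquad [i+1+t]=0.
\]
Each pair makes at most two indices unstable. So fewer than $6b$ indices are unstable.

We claim that $v_t$ is constant on the support of $e$ for every other index $t$. For such $t$, the map $v_t$ takes a single value $s_l$ on $I_l$. Moreover, $i\mapsto[i+t]$ translates $I_l$ onto an interval in $\{0,\dots,k-1\}$. Hence
\[
u^{(l)}=\sum_{i\in I_l}e_i\,\epsilon_{[i+t]}\in\F_q^k
\]
is nonzero, and $\ell(u^{(l)})=\ell_l$. Equations \eqref{c1} and \eqref{c2} give
\[
\sum_{l=1}^\nu u^{(l)}=0,\qquad \sum_{l=1}^\nu G_{u^{(l)}}(s_l)=0.
\]
The first equation excludes $\nu=1$. If $\nu=2$, then $G_{u^{(1)}}(s_1)=G_{u^{(1)}}(s_2)$, and $s_1=s_2$ by (T1). If $\nu=3$, then $3b+\ell_1+\ell_2+\ell_3=w_b(e)<d$, and $s_1=s_2=s_3$ by (T2). This proves the claim.

Thus the labels of any two positions in the support differ in fewer than $6b$ coordinates. The labels are distinct, so the elements $\chi(v(i))$ with $e_i\neq0$ are distinct. There are fewer than $4b$ of them, and the Vandermonde system \eqref{c3} forces $e=0$. This contradiction completes the proof.
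\end{proof}

\begin{corollary}\label{asym}
Let $\theta\geq1$. Suppose that for every fixed $k\geq2$ there are $(k,d)$-templates in $\F_q^m$ of size at least $q^{m/\theta-o(m)}$, as $m\to\infty$ through the multiples of some integer depending on $k$. Then $L_b(n,d,q)\geq q^n/n^{\theta+o(1)}$.
\end{corollary}

\begin{proof}
Fix $k$. After passing to a subset, we have for all large $n$ a template of size $\lceil n^{1/k}\rceil$ with $m\leq(\theta/k+o(1))\log_qn$. By Proposition \ref{transfer},
\[
\limsup_{n\to\infty}\frac{n-\log_qL_b(n,d,q)}{\log_qn}\leq\theta+\frac{24b^2}{k}.
\]
The left side does not depend on $k$, so we may let $k\to\infty$.
\end{proof}

Two algebraic templates are immediate. The first recovers a bound that also follows from Fire-type codes.

\begin{corollary}\label{easy}
\begin{enumerate}[(i)]
\item If $2b+1\leq d\leq 3b+1$, then $L_b(n,d,2)=2^n/n^{1+o(1)}$.
\item If $2b+1\leq d\leq 4b$, then $L_b(n,d,q)\geq q^n/n^{3/2+o(1)}$ for every $q$.
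\end{enumerate}
\end{corollary}

\begin{proof}
Let $K=\F_q(\gamma)$ have degree at least $k$ over $\F_q$. For a subset $T$ of a $K$-vector space, put $g_j(s)=\gamma^js$. For $u\neq0$, the map $G_u$ is multiplication by $\sum_ju_j\gamma^j\neq0$, so (T1) holds.

(i) Take $q=2$ and $T=K$. Condition (T2) is vacuous, because three binary unit vectors cannot sum to zero. Apply Corollary \ref{asym} with $\theta=1$, together with \eqref{sp}.

(ii) Take $T=\{(y,z,f(y,z)):y,z\in K\}\subseteq K^3$, where $f$ is a quadratic form over $K$ vanishing only at $(0,0)$. No three distinct points of $T$ are collinear. A relation as in (T2) has the form $\lambda s+\lambda's'+\lambda''s''=0$, with nonzero coefficients in $K$ that sum to zero. The points are then collinear, so two of them coincide, and the relation forces all three to coincide. Apply Corollary \ref{asym} with $\theta=3/2$.
\end{proof}

\section{The exact exponent for binary linear codes}\label{sexact}

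In this section, we construct binary templates that match Theorem \ref{upper}. We first prove two lemmas. The first provides the candidates for the elements of the template, and the second provides a random rule for choosing among them.

Fix $k\geq 2$, and let $m\to\infty$ through the multiples of $3\cdot2^{k-1}$. Let $\eta=1/\theta_2=\log_23-2/3$, which is the binary entropy of $1/3$. Put
\[
N=\binom{m}{m/3}=2^{\eta m-o(m)},\qquad D=\binom{2m/3}{m/3}=2^{2m/3-o(m)}.
\]
Let $\mathcal E$ be the set of ordered pairs $(x,y)$ of binary vectors of length $m$ and Hamming weight $m/3$ with disjoint supports. We denote the rows of a binary $k\times m$ matrix $Y$ by $Y_0,\dots,Y_{k-1}$. Two distinct such matrices $Y,Y'$ \emph{collide} if $uY=uY'$ for some nonzero $u\in\F_2^k$.

\begin{lemma}\label{walks}
There is a set $\mathcal W$ of binary $k\times m$ matrices such that
\begin{enumerate}[(i)]
\item $(Y_j,Y_{j+1})\in\mathcal E$ for all $Y\in\mathcal W$ and $0\leq j\leq k-2$;
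\item $2^{-o(m)}ND^{k-1}\leq|\mathcal W|\leq ND^{k-1}$;
\item at most $2^k|\mathcal W|^2/N$ ordered pairs of elements of $\mathcal W$ collide.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi=(\xi_0,\dots,\xi_{k-1})$ be the binary Markov chain in which $\Pr[\xi_0=1]=1/3$, a one is always followed by a zero, and a zero is followed by a uniform bit. Each $\xi_j$ equals $1$ with probability $1/3$, and the entropy of $\xi$ is $\eta+\frac23(k-1)$. The probability of each value of $\xi$ is a multiple of $1/(3\cdot 2^{k-1})$. Let $\mathcal W$ be the set of matrices in which every $z\in\F_2^k$ occurs exactly $m\Pr[\xi=z]$ times as a column.

Property (i) is clear, and it implies the upper bound in (ii). By Stirling's formula for the multinomial coefficient, $|\mathcal W|=2^{(\eta+\frac23(k-1))m-o(m)}$. This is the lower bound in (ii).

For (iii), fix $u\neq0$ and let $j$ be its last nonzero position. We have
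\[
\tfrac13\leq\Pr[u\cdot\xi=1]\leq\tfrac23 .
\]
For $j=0$ this is immediate. For $j\geq1$, the event $\xi_{j-1}=0$ has probability $2/3$. On this event $\xi_j$ is uniform and independent of the earlier bits, so $u\cdot\xi$ is uniform. Each value of $u\cdot \xi$ thus has probability at least $1/3$.

All the vectors $uY$ with $Y\in\mathcal W$ have the same weight $m\Pr[u\cdot\xi=1]$, which lies in $[m/3,2m/3]$. There are at least $N$ vectors of this weight. Column permutations preserve $\mathcal W$ and act transitively on these vectors, so every fiber of $Y\mapsto uY$ has at most $|\mathcal W|/N$ elements. Summing over $Y$ and $u$ gives (iii).
\end{proof}

Choose a prime $P$ with $6D\leq P\leq12D$ and a set $\mathcal B\subseteq\F_P$ as in Lemma \ref{behrend}. Its density $\rho=|\mathcal B|/P$ is $2^{-o(m)}$. The next lemma is the hashing construction of \cite{CW,FK,KSS}. We include the proof because we need the probability estimates as well as the resulting set.

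\begin{lemma}\label{hash}
There is a random subset $\mathcal M\subseteq\mathcal E$ such that
\begin{enumerate}[(i)]
\item the triples $(x,y,x+y)$ with $(x,y)\in\mathcal M$ always form a tricolored sum-free set in $\F_2^m$;
\item each element of $\mathcal E$ lies in $\mathcal M$ with probability at least $\rho/(2P)$;
\item any two distinct elements of $\mathcal E$ both lie in $\mathcal M$ with probability at most $P^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $w\in\F_P^m$ and $\alpha,\beta\in\F_P$ uniformly and independently. In products with $w$, binary vectors are read as vectors of the integers $0$ and $1$. Call $(x,y)\in\mathcal E$ \emph{selected} if
\[
\alpha+w\cdot x=\beta+w\cdot y\in\mathcal B,
\]
and call this common element its \emph{value}. For every fixed $w$, a given pair is selected with probability $\rho/P$.

If two distinct pairs $(x,y)$ and $(x',y')$ are both selected, then $w$ is orthogonal to the integer vector $(x-y)-(x'-y')$. This vector is nonzero, because $x-y$ determines $(x,y)$. Its entries lie in $[-2,2]$, so it is also nonzero modulo $P$. Hence both pairs are selected with probability at most $\rho/P^2$.

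A \emph{rival} of $(x,y)$ is another element of $\mathcal E$ with the same first entry, the same second entry, or the same sum. Each pair has fewer than $3D$ rivals. Let $\mathcal M$ be the set of selected pairs that have no selected rival. Then (iii) holds, and (ii) follows from
\[
\frac{\rho}{P}-3D\frac{\rho}{P^2}\geq\frac{\rho}{2P}.
\]

For (i), let $(x,y),(x',y'),(x'',y'')\in\mathcal M$ have values $a,a',a''$, and suppose that $x'+y''=x+y$ in $\F_2^m$. The right side has weight $2m/3$. So $x'$ and $y''$ have disjoint supports, and the equality also holds over $\Z$. Therefore
\[
a'+a''=\alpha+\beta+w\cdot(x'+y'')=\alpha+\beta+w\cdot(x+y)=2a,
\]
and $a=a'=a''$. It follows that $(x',y'')$ is a selected element of $\mathcal E$. It shares its sum with $(x,y)$, its first entry with $(x',y')$ and its second entry with $(x'',y'')$. None of these three pairs has a selected rival, so all three equal $(x',y'')$.
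\end{proof}

We can now prove the main result.

\begin{theorem}\label{exact}
For every fixed $b\geq2$,
\[
L_b(n,3b+2,2)=\frac{2^n}{n^{\theta_2+o(1)}},\qquad \theta_2=\frac1{\log_23-2/3}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. By Corollary \ref{asym}, it remains to find a $(k,3b+2)$-template in $\F_2^m$ of size at least $2^{\eta m-o(m)}$.

Let $\mathcal M_0,\dots,\mathcal M_{k-2}$ be independent copies of the random set in Lemma \ref{hash}. Call $Y\in\mathcal W$ \emph{good} if $(Y_j,Y_{j+1})\in\mathcal M_j$ for every $0\leq j\leq k-2$. Either entry of a pair in $\mathcal M_j$ determines the other. Consequently,
\begin{equation}\label{rigid}
\text{if $Y,Y'$ are good and $Y_j=Y'_j$ for some $j$, then $Y=Y'$.}
\end{equation}

Put $\sigma=(\rho/2)^{k-1}=2^{-o(m)}$. By Lemma \ref{hash}(ii), each $Y\in\mathcal W$ is good with probability at least $\sigma P^{-(k-1)}$. Two distinct matrices $Y,Y'\in\mathcal W$ are both good with probability at most $P^{-2(k-1)}$. Indeed, if $Y_j=Y'_j$ for some $j$, this probability is zero by \eqref{rigid}. Otherwise, Lemma \ref{hash}(iii) applies to each of the independent sets $\mathcal M_j$.

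Let $\Lambda=|\mathcal W|/P^{k-1}$. By Lemma \ref{walks}(ii) and the choice of $P$, we have $2^{\eta m-o(m)}\leq\Lambda\leq N$. Keep each good matrix independently with probability $\tau=\sigma/2^{k+1}$. The expected number of kept matrices is at least $\tau\sigma\Lambda$. By Lemma \ref{walks}(iii), the expected number of colliding pairs of kept matrices is at most
\[
\tau^2\,\frac{2^k\Lambda^2}{N}\leq\tau^22^k\Lambda=\frac{\tau\sigma\Lambda}{2}.
\]
Delete one matrix from each colliding pair. For some outcome, this leaves a set $T$ of good matrices, no two of which collide, with
\[
|T|\geq\frac{\tau\sigma\Lambda}{2}=2^{\eta m-o(m)}.
\]

Define $g_j(Y)=Y_j$, so that $G_u(Y)=uY$. Condition (T1) holds because there are no collisions. In (T2), we have $\ell(u)+\ell(u')+\ell(u'')\leq1$. Three binary unit vectors cannot sum to zero. Hence, after reordering, $u=\epsilon_j$, $u'=\epsilon_{j+1}$ and $u''=\epsilon_j+\epsilon_{j+1}$ for some $j\leq k-2$. The relation in (T2), for $Y,Y',Y''\in T$, becomes
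\[
Y_j+Y'_{j+1}+(Y''_j+Y''_{j+1})=0.
\]
Lemma \ref{hash}(i) for $\mathcal M_j$ gives $Y_j=Y'_j=Y''_j$, and then $Y=Y'=Y''$ by \eqref{rigid}. Thus $T$ is a template of the required size.
\end{proof}

\begin{corollary}
The least redundancy of a binary linear symbol-pair code of length $n$ and distance at least $8$ is $(\theta_2+o(1))\log_2n$.
\end{corollary}

\section{Nonlinear codes close to the Johnson bound}\label{snon}

In this section, we show that the obstruction of Theorem \ref{upper} disappears when linearity is dropped. We again label the positions by a Gray code. The template is replaced by integer checksums in the style of Varshamov and Tenengolts \cite{VT}, which record the labels and, as in \cite{Beh}, their squared Euclidean norms.

\begin{theorem}\label{nonlinear}
For every $q$ and $b\geq 2$ there is a constant $c=c(q,b)$ such that, for all $n\geq4b$,
\[
A_b(n,4b,q)\geq\frac{q^n}{n\,e^{c\sqrt{\log n}}}.
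\]
\end{theorem}

\begin{proof}
The $b$-symbol distance depends only on the positions where two words differ. We may therefore take the alphabet to be $\{0,\dots,q-1\}\subset\Z$. Put
\[
W=q^{3b},\qquad R=50bW,\qquad k=\lceil\sqrt{\log n}\,\rceil,\qquad M=\lceil n^{1/k}\rceil.
\]
Let $v(0),\dots,v(n-1)$ be the first $n$ points of the Gray code on $\{0,\dots,M-1\}^k$. Choose a prime $P$ with $R^k\leq P\leq2R^k$. Choose $\chi:\Z^k\to\F_P$ such that $\chi(v)=\chi(v')$ exactly when $v\equiv v'\pmod R$. Let $\lambda_i=q^{\,i\bmod 3b}$.

To each word $x$ whose last $b-1$ entries vanish, attach the checksums
\begin{gather*}
\sum_i\lambda_ix_i\,\chi(v(i))^j\in\F_P\qquad(0\leq j<4b),\\
\sum_i\lambda_ix_i\,v(i)\ \bmod 3WM,\qquad
\sum_i\lambda_ix_i\,\|v(i)\|^2\ \bmod 3WkM^2.
\end{gather*}
Since $M\leq2n^{1/k}$, the number of possible lists of checksums is at most
\[
(2R^k)^{4b}\,(3WM)^k\,3WkM^2\leq n^{1+2/k}e^{O(k)}=n\,e^{O(\sqrt{\log n})}.
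\]
There are $q^{n-b+1}$ words under consideration. It thus suffices to show that distinct words $x,x'$ with the same checksums satisfy $d_b(x,x')\geq4b$.

Suppose not, and put $a_i=\lambda_i(x_i-x'_i)$. By Lemma \ref{bursts}, the bursts of $x-x'$ have intervals $I_1,\dots,I_\nu$ with $\nu\leq3$ and $|I_l|\leq3b$. On each $I_l$ the $\lambda_i$ are distinct powers of $q$ below $W$, and $|x_i-x'_i|\leq q-1$. Hence
\[
\sum_{i\in I_l}|a_i|<W\qquad\text{and}\qquad \mu_l:=\sum_{i\in I_l}a_i\neq0.
\]
The second statement holds because the nonzero term with the largest $\lambda_i$ exceeds all the others together in absolute value.

As $\sum_i|a_i|<3W<P$, the congruences given by the checksum with $j=0$ and by the last two checksums are equalities of integers:
\[
\sum_ia_i=0,\qquad\sum_ia_iv(i)=0,\qquad\sum_ia_i\|v(i)\|^2=0.
\]
Consequently,
\begin{equation}\label{moment}
\sum_ia_i\|v(i)-z\|^2=0\qquad\text{for every }z\in\Z^k.
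\end{equation}

The nonzero integers $\mu_1,\dots,\mu_\nu$ sum to zero, so $\nu\in\{2,3\}$. After renumbering the bursts and exchanging $x$ and $x'$ if necessary, we have $\mu_1<0$ and $\mu_l\geq1$ for $l\geq2$. Let $z_l$ be the label of the first position of $I_l$, and let $\Delta=\max_l\|z_l-z_1\|$. For $i\in I_l$ we have $\|v(i)-z_l\|\leq3b$, and so
\[
\bigl|\,\|v(i)-z_1\|^2-\|z_l-z_1\|^2\,\bigr|\leq6b\Delta+9b^2.
\]
Taking $z=z_1$ in \eqref{moment}, we obtain
\[
\Delta^2\leq\sum_{l=1}^\nu\mu_l\|z_l-z_1\|^2\leq3W(6b\Delta+9b^2).
\]
This implies $\Delta\leq20bW$.

The labels of any two positions in the support of $x-x'$ are therefore at distance at most $2(20bW+3b)<R$. Being distinct, they are incongruent modulo $R$, so their values under $\chi$ are distinct. The support has fewer than $4b$ positions. The Vandermonde system given by the checksums in $\F_P$ now forces $a_i\equiv0\pmod P$ for all $i$. Since $|a_i|<P$, we get $x=x'$, a contradiction.
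\end{proof}

\begin{corollary}\label{gap}
If $2b+1\leq d\leq4b$, then $A_b(n,d,q)=q^n/n^{1+o(1)}$. If $3b+2\leq d\leq 4b$, then also
\[
\frac{A_b(n,d,q)}{L_b(n,d,q)}\geq n^{\theta_p-1-o(1)}.
\]
For $q=2$ and $d=3b+2$, this ratio equals $n^{\theta_2-1+o(1)}$.
\end{corollary}

\begin{proof}
The first statement follows from \eqref{sp} and Theorem \ref{nonlinear}. The other two then follow from Theorems \ref{upper} and \ref{exact}.
\end{proof}

\section*{Conclusion}

For even distances from $2b+2$ to $4b$, the Johnson bound for $b$-symbol read channels is tight up to a factor $e^{O(\sqrt{\log n})}$. Binary linear codes attain the optimal exponent from distance $2b+1$ through $3b+1$. At distance $3b+2$ they fall behind, and their optimal redundancy is $(1.0889\ldots+o(1))\log_2n$. Nothing of this kind happens for binary codes of fixed Hamming distance.

Several questions remain. For $3b+2\leq d\leq4b$, outside the case $q=2$ and $d=3b+2$, we have only placed the linear coefficient between $\theta_p$ and $3/2$. We do not know whether $A_2(n,8,2)=o(2^n/n)$. Finally, our optimal linear codes come from a probabilistic argument with large lower-order terms, so good explicit codes of moderate length are still needed.

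\end{document}
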